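\documentclass[10pt]{article}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\QL}{\mathrm{QL}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Evaluating equivariant point forecasts under general localization schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Forecasts are often evaluated against an outcome that has been localized: it is recorded exactly on some region and coarsened elsewhere. Predictive distributions can be scored under any such scheme. For point forecasts, Taggart, Loveday and Louis showed that quantiles remain elicitable under fixed-horizon right-censoring while the mean does not. They left general schemes open.

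We settle the question in every dimension for point forecasts that are location--scale equivariant and are elicited, on the compactly supported distributions, by a continuous scoring function. The localization may be any map that retains the outcomes in some open set. The forecast remains elicitable if and only if, in suitable linear coordinates, the map censors some coordinates separately and retains the others, and the forecast consists of a marginal quantile of each censored coordinate together with a forecast based on the retained coordinates alone. Thus a single lossy localization forces quantiles to appear, and componentwise censoring is the only scheme available.

Two further results are proved. For the same class of forecasts, a continuous real quantity derived from the forecast can be elicitable only if it is a monotone function of a linear functional. In dimension two or more, merging all outcomes outside a region with interior points rules out local evaluation even without equivariance. This holds for locally bounded, continuously scored forecasts consisting of any fixed number of points, as soon as two outcomes are merged.
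\end{abstract}

\section{Introduction}

Many forecasts are judged on only part of the outcome space. A flood forecasting system stops at its prediction horizon, a rain gauge has a detection limit, and a marine service cares about strong winds but not about the direction of light ones. In each case the outcome $y$ is replaced by a localized value $v(y)$, which determines $y$ on a region of interest and discards information elsewhere. Often $y$ is a vector, such as the times at which several towns flood or the two components of the wind.

For predictive distributions, evaluation in this setting is well understood. One applies $v$ to both forecast and outcome and then uses a strictly proper scoring rule. \citet{depunder2025}, building on \citet{holzmann2017}, do this by merging all outcomes outside the region. \citet{allen2023} allow an arbitrary map $v$, called a chaining function, and note that a weight function does not single out a canonical one. \citet{jonkers2026} treat right-censored vectors of event times. Propriety places no restriction on the choice of $v$.

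Much less is known for point forecasts, whose evaluation rests on consistent scoring functions \citep{gneiting2011}. \citet{taggart2026} introduced local elicitability for the map $v(t)=\min(t,\tau)$. Using threshold-weighted scores \citep{taggart2022}, they proved that quantiles are locally elicitable. They also proved that the mean is not, and proposed extending the theory to general localization schemes. Such an extension has two unknowns. One must find the schemes under which any point forecast can be evaluated, and then the forecasts that each of these schemes admits. One might hope, for example, that some multivariate median is suited to a circular region in the way that the ordinary median is suited to a half-line.

The aim of this paper is to determine both unknowns. We consider point forecasts in $\RRR^d$ that do not depend on the choice of origin or unit and that are elicited by a continuous scoring function. Of $v$ we require only that it retains the outcomes in some open set. Theorem~\ref{thm:main} lists all pairs of forecast and map for which local evaluation is possible. After a linear change of coordinates, $v$ must merge intervals in some coordinates, one coordinate at a time, and the forecast must split off a marginal quantile in each of them. In particular, no forecast in this class is suited to a circular region. The theorem also shows that the only obstruction is lack of information: whenever the localized distribution determines the localized forecast, a suitable score exists.

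The closest earlier characterizations concern real-valued outcomes. \citet{chambers2009} and \citet{fadina2023} characterize quantiles through commutation with an entire class of monotone transformations. \citet{liu2021} show that, subject to a continuity condition, quantiles are the only elicitable tail risk measures that are monetary and positively homogeneous; see also \citet{fissler2024}. In the present paper there is one map, of unknown form, the dimension is arbitrary, and neither the forecast nor the map is assumed to be monotone. Even the coordinates in which the quantiles are taken have to be found.

Two companion results address neighboring cases. Theorem~\ref{thm:derived} treats quantities, such as wind speed or peak river height, that are computed from a forecast in the same class. Theorem~\ref{thm:pivot} drops equivariance for the scheme of \citet{depunder2025} in dimension two or more. It shows that local evaluation still fails for locally bounded, continuously scored forecasts made up of finitely many points.

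Section~\ref{s:known} describes the forecasts that we consider, and Section~\ref{s:local} states the results. Section~\ref{s:examples} applies them to flood and wind forecasts, and Section~\ref{s:discussion} discusses their consequences and limits. All proofs are in the appendix.

\section{Evaluation of point forecasts when the outcome is fully known}\label{s:known}

Let $V=\RRR^d$ and let $\FF$ be the class of compactly supported Borel probability distributions on $V$. We write $Y$ for the random outcome, $y$ for its realization and $\delta_y$ for the point mass at $y$. Working with $\FF$ avoids moment conditions, and our necessary conditions apply to functionals on larger classes by restriction.

\subsection{Consistent scoring functions}

A \textit{functional} $U$ assigns to each distribution $F$ a nonempty set $U(F)$ of forecasts. A real-valued scoring function $S$ is \textit{strictly consistent} for $U$ if, for every $F$, the set of minimizers of $x\mapsto\EEE_F S(x,Y)$ is $U(F)$. If there is such an $S$ then $U$ is \textit{elicitable}.

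For $0<\alpha<1$ and a distribution $F$ on $\RRR$, let
\[
q_\alpha(F)=\{x: F((-\infty,x))\le\alpha\le F((-\infty,x])\}
\]
be the set of $\alpha$-quantiles. The quantile loss $\QL_\alpha(x,y)=(\one\{x\ge y\}-\alpha)(x-y)$ is strictly consistent for $q_\alpha$ \citep{gneiting2011}.

\subsection{Regular point functionals}

\begin{defn}\label{def:regular}
A functional $U$ on $\FF$ whose values are subsets of $V$ is \textit{regular} if
\begin{enumerate}
\item[(R1)] $U(\delta_y)=\{y\}$ for all $y$ in $V$;
\item[(R2)] $U(G)=a+rU(F)$ whenever $a\in V$, $r>0$, $Y\sim F$ and $a+rY\sim G$;
\item[(R3)] some continuous $S:V\times V\to\RRR$ is strictly consistent for $U$.
\end{enumerate}
\end{defn}

Condition (R1) says that a forecaster who is sure of the outcome reports it. Condition (R2) is location--scale equivariance. It concerns the functional only: the score need not be invariant in the sense of \citet{fissler2019}, nor convex, nor differentiable.

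If $L$ is continuous, positively homogeneous of positive degree and positive away from the origin, then $S(x,y)=L(x-y)$ elicits a regular functional. Examples are the mean, the spatial median, the minimizer of any expected power of any norm, and vectors of marginal quantiles or expectiles.

\section{Evaluation with localized observations and forecasts}\label{s:local}

\subsection{Localizations}

Let $v$ be a map from $V$ onto a set $Z$. A subset of $Z$ is regarded as measurable if its preimage is Borel. We say that $v$ \textit{retains} the outcome $y$ if $v(y')=v(y)$ implies $y'=y$.

\begin{defn}
The map $v$ is a \textit{localization} if it retains every outcome in some nonempty open set. It is \textit{lossy} if it is not injective.
\end{defn}

No continuity is required. Examples include componentwise right-censoring,
\begin{equation}\label{eq:right}
v(y)=(\min(y_1,\tau_1),\ldots,\min(y_d,\tau_d)),
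\end{equation}
the nearest-point projection onto a convex body, and the map
\begin{equation}\label{eq:pivot}
v_A(y)=\begin{cases} y & \text{if } y\in A,\\ * & \text{if } y\notin A,\end{cases}
\end{equation}
where $A$ has nonempty interior. The distribution of $v_A(Y)$ is the censored distribution that \citet{depunder2025} associate with the region $A$.

The next definition is that of \citet{taggart2026}, with $v$ in place of right-censoring.

\begin{defn}\label{def:local}
A scoring function $S_v:V\times Z\to\RRR$ is \textit{strictly locally consistent} for $U$ under $v$ if, for all $F$ in $\FF$, $u$ in $U(F)$ and $x$ in $V$, the expectations in
\[
\EEE_F S_v(u,v(Y))\le \EEE_F S_v(x,v(Y))
\]
exist, the inequality holds, and equality implies that $v(x)\in v(U(F))$. If there is such a function then $U$ is \textit{locally elicitable} under $v$.
\end{defn}

\subsection{Classification of locally elicitable functionals}

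\begin{thm}\label{thm:main}
Suppose that $U$ is a regular functional and that $v$ is a localization on $\RRR^d$. The following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is locally elicitable under $v$.
\item[(b)] The set $v(U(F))$ depends on $F$ only through the distribution of $v(Y)$.
\item[(c)] There are linear coordinates $y=(y_1,\ldots,y_m,y_0)\in\RRR^m\times\RRR^{d-m}$ with $0\le m\le d$, levels $\alpha_i$ in $(0,1)$, continuous nondecreasing functions $h_i:\RRR\to\RRR$ and a regular functional $U_0$ on $\RRR^{d-m}$ such that
\begin{equation}\label{eq:vform}
v(y)=v(y')\iff y_0=y_0'\text{ and }h_i(y_i)=h_i(y_i')\text{ for }1\le i\le m,
\end{equation}
and
\begin{equation}\label{eq:Uform}
U(F)=q_{\alpha_1}(F_1)\times\cdots\times q_{\alpha_m}(F_m)\times U_0(F_0)
\end{equation}
for all $F$ in $\FF$, where $F_i$ is the marginal distribution of $Y_i$.
\end{enumerate}
In this case, if $S_0$ is a continuous strictly consistent score for $U_0$, then
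\begin{equation}\label{eq:score}
S_v(x,v(y))=\sum_{i=1}^m \QL_{\alpha_i}\big(h_i(x_i),h_i(y_i)\big)+S_0(x_0,y_0)
\end{equation}
is strictly locally consistent for $U$ under $v$.
\end{thm}

We call a map satisfying (\ref{eq:vform}) \textit{componentwise censoring}. Note that no regularity is asked of the local score in (a).

The substance of the theorem is that (b) implies (c), and the proof has three main steps. First, shifted and rescaled copies of one merged pair of outcomes produce a whole subspace of directions in which certain outcomes can be moved without changing the forecast. Second, continuity of the score forces a minimal such subspace to be a line. Third, the symmetry of second derivatives of a smoothed score supplies a hyperplane complementary to this line, and scaling identifies the resulting coordinate of the forecast as a quantile. The argument is then repeated within the hyperplane.

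\begin{cor}\label{cor:main}
Suppose that $U$ is regular and is locally elicitable under a lossy localization $v$.
\begin{enumerate}
\item[(i)] If $d=1$ then $U$ is a quantile.
\item[(ii)] If $v$ is given by (\ref{eq:right}) then $U$ is a vector of marginal quantiles in the original coordinates.
\item[(iii)] If $d\ge2$ then $U$ is not equivariant under rotations.
\item[(iv)] If the set of retained outcomes is bounded and convex then its closure is a parallelotope. If $d\ge 2$ then the set of outcomes that are not retained is unbounded.
\end{enumerate}
\end{cor}

Elicitability is needed for the implication from (b) to (c). In the plane, put $u_2=\EEE_F Y_2$ and let $u_1$ range over the medians of $Y_1+|Y_2-u_2|$. This functional satisfies (R1) and (R2). It satisfies (b) for $v(y)=(\min(y_1,|y_2|),y_2)$, because $\min(Y_1+|Y_2-u_2|,|u_2|)$ is unchanged when $Y$ is replaced by $v(Y)$. But the retained set $\{y_1<|y_2|\}$ is connected and not convex, so $v$ is not componentwise censoring.

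Scale equivariance is also needed. On the line, the convex score $S(x,y)=\QL_\alpha(x,y)+\max(x-y,0)^2$ elicits a translation equivariant functional that is not a quantile. Yet $S(\min(x,\tau),\min(y,\tau))$ is strictly locally consistent for it under right-censoring.

\subsection{Derived quantities}

A point forecast $x$ is often converted into a forecast $v(x)$ of a summary that retains no open set of outcomes. For the mean, it is a familiar consequence of convexity of level sets \citep{osband1985} that this can destroy elicitability. The next result shows that changing to another regular functional does not help.

\begin{thm}\label{thm:derived}
Suppose that $U$ is regular, that $v$ is any map on $\RRR^d$, and that $F\mapsto v(U(F))$ is elicitable on $\FF$, possibly by a score that uses the full outcome.
\begin{enumerate}
\item[(a)] Every nonempty level set of $v$ has nonempty interior relative to its affine hull.
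\item[(b)] If $v$ is real-valued and continuous then $v=h\circ\ell$, where $\ell$ is linear and $h$ is nondecreasing.
\end{enumerate}
\end{thm}

\subsection{Dealing with forecasts that are not equivariant}

For the map (\ref{eq:pivot}) we can do without (R2). We can also allow a forecast to consist of $k$ points, such as the corners of a prediction box or the members of an ensemble. Definition~\ref{def:local} extends to such forecasts by applying $v_A$ to each point, as \citet{taggart2026} do for interval endpoints.

\begin{thm}\label{thm:pivot}
Suppose that $d\ge2$ and $k\ge1$. Let $U$ be a functional on the finitely supported distributions on $V$, with values that are subsets of $V^k$, such that
\begin{enumerate}
\item[(i)] $U(\delta_y)=\{(y,\ldots,y)\}$ for all $y$;
\item[(ii)] $U$ is locally bounded: the sets $U(F)$ are uniformly bounded over the $F$ supported in any given bounded set;
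\item[(iii)] $U$ has a continuous strictly consistent scoring function.
\end{enumerate}
If $A$ has nonempty interior and its complement contains at least two points, then $v_A(U(F))$ is not determined by the distribution of $v_A(Y)$. In particular, $U$ is not locally elicitable under $v_A$.
\end{thm}

The proof shows that local evaluation would require each component of the interior of $A$ to have at most one boundary point. A half-line has this property, which explains why the conclusion fails for right-censoring of a single event time.

\section{Examples from flood and wind prediction}\label{s:examples}

\subsection{Flood times at several locations}

Let $Y_i$ be the time at which a river first exceeds its flood threshold at the $i$th of $d\ge2$ locations, and let $\tau$ be the prediction horizon. If each time is censored separately, then marginal quantiles can be evaluated by summing threshold-weighted quantile losses over the locations. By Corollary~\ref{cor:main}(ii) they are the only regular forecasts that can be evaluated. Hence no regular forecast that responds to the dependence between locations survives the finite horizon.

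Suppose instead that a case is recorded in full when all locations flood before time $\tau$, and is otherwise recorded only as ``no catchment-wide flood''. The retained outcomes are the same as before. By Theorem~\ref{thm:pivot}, however, even marginal quantiles can no longer be evaluated. The treatment of outcomes outside the region is decisive.

\subsection{Strong winds}

Let $Y$ be the wind vector in knots, and merge all winds of speed at most $15$. Suppose that $(20,20)$, $(20,-20)$ and $(0,s)$ are equally likely, where $|s|\le15$. The vector of marginal medians is $(20,s)$. This forecast lies in the region of interest, but it depends on $s$, which the localization discards. By Corollary~\ref{cor:main}(iv), every regular functional has a defect of this kind under every lossy scheme that coarsens only light winds.

One might instead evaluate the speed $|x|$ of the forecast vector. Theorem~\ref{thm:derived} shows that this is not elicitable for any regular functional. The same holds for the peak $\max_i x_i$ of a forecast of river heights at two or more times. A quantile of the speed $|Y|$, or of the peak $\max_iY_i$, has no such difficulty.

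\section{Practical implications}\label{s:discussion}

When predictive distributions are evaluated, the localization can be chosen to suit the user. When regular point forecasts are evaluated, it must be componentwise censoring in some linear coordinates, and the forecaster must be asked for quantiles of the censored coordinates. The score (\ref{eq:score}) then applies. If the region of interest does not have this form, one should either forecast the relevant scalar quantity directly or issue a predictive distribution.

Some cases lie outside our results. We have not classified functionals that have no continuous strictly consistent score, or non-equivariant functionals under maps other than (\ref{eq:pivot}). For maps that retain no open set, Theorem~\ref{thm:derived} gives necessary conditions only.

\appendix

\section{Proofs of results}

Until the proof of Theorem~\ref{thm:pivot}, $U$ is regular and $S$ is a continuous strictly consistent score. Subtracting $S(y,y)$, we assume that $S(y,y)=0$. Then $S(x,y)>0$ for $x\ne y$ by (R1).

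A \textit{measure} is a finite nonnegative Borel measure with compact support. We extend $U$ to nonzero measures by normalization and write $S(x,F)=\int S(x,y)\,\dd F(y)$. A \textit{test function} is a smooth function with compact support, and a nonnegative one is identified with the measure of which it is the density. Schwartz distributions are called \textit{generalized functions}, and $\ip{\omega}{g}$ is the value of $\omega$ on the test function $g$. The derivative in direction $w$ is $\partial_w$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $U(F)\cap U(G)$ is nonempty then it equals $U(F+G)$. In particular, $U(F+\eps\delta_x)=\{x\}$ whenever $x\in U(F)$ and $\eps>0$.
\item[(b)] Suppose that $F_n\to F\ne0$ weakly, with supports in a common compact set, and that $x_n\in U(F_n)$. Then $(x_n)$ is bounded and its limit points belong to $U(F)$.
\end{enumerate}
\end{lem}

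\begin{proof}
If two functions have a common minimizer, then the minimizers of their sum are their common minimizers. This gives (a), whose first assertion holds for every elicitable functional \citep{fissler2021}.

In (b), limit points are minimizers because $S$ is uniformly continuous on compact sets. Suppose that $|x_n|\to\infty$ along a subsequence, and shrink $F_n$ toward the origin by the factor $1/|x_n|$. The resulting measures tend to a multiple of $\delta_0$ and, by (R2), have the unit vectors $x_n/|x_n|$ as forecasts. Hence $U(\delta_0)$ contains a unit vector, contrary to (R1).
\end{proof}

Let $\Gamma$ be the set of nonzero test functions $g\ge0$ with $0\in U(g)$. Let $\WW$ be the space of generalized functions that vanish on $\Gamma$. By (R2), $\WW$ is invariant under the dilations $\omega\mapsto\omega(r\,\cdot)$, $r>0$.

The next lemma is a form of Osband's principle \citep{osband1985,fissler2016}, in which $\psi$ plays the role of an influence function \citep{hampel1974}. Equivariance allows us to derive the smoothness and the identification function that are usually assumed.

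\begin{lem}\label{lem:osband}
The score $S$ can be chosen so that $S(\cdot,g)$ is smooth for every test function $g$ and the following holds. There are a test function $f\ge0$ with $\int f=1$ and $U(f)=\{0\}$, an open ball $N$ centered at $0$, a smooth field $M$ of symmetric positive definite matrices on $N$, and a $V$-valued generalized function $\psi$, with these properties.
\begin{enumerate}
\item[(a)] Given test functions $g_1,\ldots,g_j\ge0$, there is a smooth map $u$ defined near $0\in\RRR^j$ such that $U(f+\sum_i a_ig_i)=\{u(a)\}$ for all small $a_i\ge0$, and $\partial_iu(0)=\ip{\psi}{g_i}$.
\item[(b)] $\nabla S(x,g)=-M(x)\ip{\psi}{g(\cdot+x)}$ for all $x$ in $N$ and all test functions $g$.
\item[(c)] $\ip{\partial_w\psi}{f}=w$ for all $w$ in $V$, and $\WW=\{\lambda\cdot\psi:\lambda\in V\}$ has dimension $d$.
\item[(d)] Every nonzero member of $\WW$ takes both signs on nonnegative test functions. Every member that is a continuous function vanishes at $0$.
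\end{enumerate}
\end{lem}

\begin{proof}
Choose a test function $\eta\ge0$ with integral one, and replace $S$ by $\int S(x+h,y+h)\eta(h)\,\dd h$. Each translate of $S$ is strictly consistent by (R2), so the average is too. In terms of the old score, the new value of $S(x,g)$ is
\[
\iint S(p,q)\,\eta(p-x)\,g(q-p+x)\,\dd p\,\dd q .
\]
This is smooth jointly in $x$ and in a translation of $g$, and its derivatives in $x$ are generalized functions of $g$.

Let $r$ be the largest dimension, over all $x$, of the span of the gradients $\nabla S(x,g)$ with $g\ge0$. Suppose it is attained at $x^*$ by $g_1^*,\ldots,g_r^*$. If $r<d$, then near $x^*$ the common level set of the $S(\cdot,g_i^*)$ is a manifold of positive dimension on which every $S(\cdot,g)$ is locally constant. Two distinct points $x,x'$ then satisfy $S(x,\cdot)=S(x',\cdot)$, which is impossible. So $r=d$, and $\Phi=(S(\cdot,g_i^*))_{i=1}^d$ is a coordinate system on a neighborhood of $x^*$.

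By Lemma~\ref{lem:basic}(b) there is a nonzero test function $f^*\ge0$ such that $U(f^*+\sum_i a_ig_i^*)$ lies in this neighborhood for all small $a_i>0$. In the coordinates $\xi=\Phi(x)$, the expected score is $\phi(\xi)+a\cdot\xi$ with $\phi$ smooth. Its minimum is concave in $a$, hence differentiable for almost every $a$, and for such $a$ the minimizer is unique. By Sard's theorem applied to $\nabla\phi$, all critical points are nondegenerate for almost every $a$. Fix an $a$ with both properties. After normalizing the measure and translating both it and the score, we obtain $f$ such that $U(f)=\{0\}$ and $S(\cdot,f)$ has positive definite Hessian at $0$.

Put $f_x=f(\cdot-x)$, so that $U(f_x)=\{x\}$. Let $M(x)$ be the Hessian of $S(\cdot,f_x)$ at $x$. It is positive definite on some ball $N$ about $0$. Define
\[
\ip{\psi}{g}=-M(0)^{-1}\nabla S(0,g).
\]
For $x$ in $N$ and small $a_i\ge0$, the set $U(f_x+\sum_i a_ig_i)$ is close to $x$ by Lemma~\ref{lem:basic}(b). It therefore consists of the unique nearby critical point given by the implicit function theorem, whose derivative in $a_i$ at $a=0$ is $-M(x)^{-1}\nabla S(x,g_i)$. Taking $x=0$ gives (a). Differentiating the identity $U(f_x+\eps g)=x+U(f+\eps g(\cdot+x))$ at $\eps=0$ gives (b) for $g\ge0$, and hence for all $g$.

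We have $\ip{\psi}{f}=0$. Differentiating (b) with $g=f$ at $x=0$ gives $\ip{\partial_w\psi}{f}=w$. Hence the components of $\psi$ are linearly independent, and the values $\ip{\psi}{f_x}$ cover a neighborhood of $0$. Scaling, we see that $\psi$ maps the nonnegative test functions onto $V$.

The first-order condition shows that $\psi$ vanishes on $\Gamma$. Conversely, suppose that $\ip{\psi}{g}=0$. Write $g=g_+-g_-$ with nonnegative test functions $g_\pm$. By adding the same nonnegative test function to both, we can arrange that $\ip{\psi}{g_\pm}=0$. Then $0$ is a critical point of $S(\cdot,f+\eps g_\pm)$, so $f+\eps g_\pm\in\Gamma$ for small $\eps$. Thus $\Gamma$ spans the kernel of $\psi$, which completes (c).

The first assertion of (d) follows from the surjectivity just noted. For the second, test against dilates of $f$ that concentrate at $0$.
\end{proof}

We borrow a term from universal algebra. An equivalence relation $\sim$ on $V$ is a \textit{congruence} if, whenever $y\sim y'$, $c>0$ and $F$ is a measure (possibly zero), each point of $U(F+c\delta_y)$ is equivalent to some point of $U(F+c\delta_{y'})$. By (R2), translates and dilates of congruences are congruences. The equivalence relation generated by a family of congruences is a congruence, as one sees by moving the atom along a chain. A subspace $W$ is called a congruence if the relation $y-y'\in W$ is one.

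\begin{lem}\label{lem:moves}
\begin{enumerate}
\item[(a)] Suppose that the subspace $W$ is a congruence and that $\pi$ is a linear projection with kernel $W$. Then $\pi U(F)=\pi U(\pi F)$, where $\pi F$ is the image measure.
\item[(b)] Suppose that $\{b\}$ is a class of a congruence $\sim$, and that $\zeta\sim\zeta+tw$ for all $\zeta$ near $z$ and all $t$ near $0$. Then $\partial_w\psi$ vanishes near $r(z-b)$ for every $r>0$.
\end{enumerate}
\end{lem}

\begin{proof}
For finitely supported $F$, part (a) follows by moving the atoms one at a time. In general, take finitely supported $F_n\to F$ with supports inside that of $F$, and let $u\in U(F)$. By Lemma~\ref{lem:basic}, points of $U(F_n+\eps\delta_u)$ tend to $u$. So $U(\pi F_n+\eps\delta_u)$ contains points whose projections tend to $\pi u$. Letting $n\to\infty$ and then $\eps\to0$ gives $\pi u\in\pi U(\pi F)$. The reverse inclusion is proved in the same way.

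In (b) we may translate the relation so that $b=0$. Its translate by any $x$ is a congruence with class $\{x\}$. Hence a forecast $x$ remains optimal when an atom at $y$ is moved to $y+tw$, provided that $y-x$ is near $z$ and $t$ is small. Let $g\ge0$ be a test function supported close to $z$. For small $\eps$ we have $U(f+\eps g)=\{u\}$ with $u$ near $0$. Approximate $g$ by finitely supported measures, move their atoms, and apply Lemma~\ref{lem:basic}(b). This gives $u\in U(f+\eps g(\cdot-tw))$. By Lemma~\ref{lem:osband}(a), $\ip{\psi}{g(\cdot-tw)}=\ip{\psi}{g}$ for small $t$, so $\partial_w\psi=0$ near $z$. The conclusion at $rz$ follows because $\WW$ is invariant under dilations.
\end{proof}

\begin{lem}\label{lem:blind}
Suppose that $n,w\in V$ and that $\partial_w\psi$ vanishes near $rn+tw$ for all $r>0$ and all real $t$. Then $w=0$.
\end{lem}

\begin{proof}
Rescale $w$ so that it lies in $N$, and fix $r>0$. If $g$ is supported close enough to $rn$, then Lemma~\ref{lem:osband}(b) shows that $S(x,g)-S(x,g(\cdot-w))$ has zero gradient for all $x$ on the segment from $0$ to $w$. Let $g$ tend to $\delta_{rn}$, and then let $r\to0$. By continuity of $S$,
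\[
S(0,0)-S(0,w)=S(w,0)-S(w,w).
\]
If $w\ne0$ then the left side is negative and the right side is positive.
\end{proof}

\begin{lem}\label{lem:line}
Suppose that some congruence relates two distinct points, and that each point of a nonempty open set $A$ forms a class of it. Then there is $e\ne0$ such that $\RRR e$ is a congruence and $\partial_e\psi$ vanishes on a nonempty open set.
\end{lem}

\begin{proof}
Let $\sim$ be generated by the pairs $(r(y-a),r(y'-a))$, where $y$ and $y'$ are related, $a\in A$ and $r>0$. This is a congruence, it relates two distinct points, and $\{0\}$ is a class. Since $A$ is open and chains are finite,
\begin{equation}\label{eq:open}
z\sim z'\quad\Longrightarrow\quad rz+h\sim rz'+h\ \text{ for all }(r,h)\text{ near }(1,0).
\end{equation}

Let $P(z)$ be the set of $w$ such that $\zeta\sim\zeta+tw$ for all $(\zeta,t)$ near $(z,0)$. By transitivity it is a subspace. Using a basis, we find that
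\begin{equation}\label{eq:uniform}
\zeta\sim\zeta+w\quad\text{for all $\zeta$ near $z$ and all small $w$ in $P(z)$.}
\end{equation}
In particular, $P(z)\subseteq P(\zeta)$ for $\zeta$ near $z$. We claim that
\begin{equation}\label{eq:class}
z\sim z'\quad\Longrightarrow\quad P(z)=P(z')\ \text{ and }\ z'-z\in P(z).
\end{equation}
The equality follows from (\ref{eq:open}) with $r=1$. Put $w=z'-z$. For $(\zeta,t)$ near $(z,0)$, (\ref{eq:open}) with $r=1+t$ gives $\zeta\sim\zeta+(1+t)w$, and (\ref{eq:open}) with $r=1$ gives $\zeta+tw\sim\zeta+(1+t)w$. So $\zeta\sim\zeta+tw$, which proves the claim.

Each $P(z)$ is a congruence. Indeed, suppose that $y'-y\in P(z)$ and $u\in U(F+c\delta_y)$, and put $\sigma(x)=z+\eps(x-u)$. The relation $\sigma(x)\sim\sigma(x')$ is a congruence, and for small $\eps>0$ it relates $y$ and $y'$ by (\ref{eq:uniform}). Hence some $u'$ in $U(F+c\delta_{y'})$ satisfies $\sigma(u')\sim z$, and $u'-u\in P(z)$ by (\ref{eq:class}).

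By (\ref{eq:class}), some $P(z)$ is nonzero. Choose $z$ so that $W=P(z)$ has the least positive dimension. By (\ref{eq:uniform}) and (\ref{eq:class}), the class $C$ of $z$ is a relatively open subset of $z+W$, and $P=W$ on $C$.

Suppose that $C=z+W$. Lemma~\ref{lem:moves}(b) with $b=0$ shows that, for each $w$ in $W$, $\partial_w\psi$ vanishes near $rz+W$ for all $r>0$. Lemma~\ref{lem:blind} then gives $W=\{0\}$, a contradiction.

So there is a point $b$ of $(z+W)\setminus C$ nearest to $z$. Put $n=z-b\neq0$. The open ball $B$ in $z+W$ with center $z$ and radius $|n|$ lies in $C$ and has $b$ on its boundary. Hence $P(b)\subseteq W$. If equality held, the class of $b$ would meet $B$ by (\ref{eq:uniform}), although $b\notin C$. Minimality therefore gives $P(b)=\{0\}$, and $\{b\}$ is a class by (\ref{eq:class}).

Apply Lemma~\ref{lem:moves}(b) with this $b$. The dilates of $B-b$ cover the half-space $\{\zeta\in W:n\cdot\zeta>0\}$, so $\partial_w\psi$ vanishes near this half-space for every $w$ in $W$. By Lemma~\ref{lem:blind}, no nonzero $w$ in $W$ is orthogonal to $n$. Thus $W=\RRR n$, and we take $e=n$.
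\end{proof}

The next proof uses the symmetry of second derivatives, as \citet{fissler2016} do when determining the scores of a given functional. Here it is used to determine the functional.

\begin{lem}\label{lem:split}
Suppose that $e\ne0$, that $\RRR e$ is a congruence and that $\partial_e\psi$ vanishes on a nonempty open set. Then there are linear coordinates $(y_1,y_0)\in\RRR\times\RRR^{d-1}$, a level $\alpha$ in $(0,1)$ and a regular functional $U_0$ such that $U(F)=q_\alpha(F_1)\times U_0(F_0)$ for all $F$.
\end{lem}

\begin{proof}
\textit{Step 1: a complementary hyperplane.} By Lemma~\ref{lem:moves}(a), for $g\ge0$ and small $\eps$ the forecasts for $f+\eps g$ and $f+\eps g(\cdot-te)$ differ by a multiple of $e$. Lemma~\ref{lem:osband}(a) then gives $\partial_e\psi=\kappa e$ for a scalar generalized function $\kappa$. We have $\ip{\kappa}{f}=1$, and $\kappa$ vanishes on an open set, so $\kappa$ is not constant. The space $\partial_e\WW=\RRR\kappa$ is invariant under dilations. Hence $\kappa(r\,\cdot)=r^{\beta-1}\kappa$ for some real $\beta$ and all $r>0$.

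Put $p(x)=M(x)e$, so that $p\cdot e>0$. Lemma~\ref{lem:osband}(b) gives
\[
\nabla S(x,\partial_eg)=\ip{\kappa}{g(\cdot+x)}\,p(x),\qquad x\in N.
\]
Fix $x$ in $N$ and a vector $w$ orthogonal to $p(x)$. Equating the two mixed derivatives in directions $e$ and $w$, for all $g$, we obtain
\[
(p(x)\cdot e)\,\partial_w\kappa=\big(\partial_wp(x)\cdot e-\partial_ep(x)\cdot w\big)\,\kappa .
\]
The two sides are homogeneous of degrees $\beta-2$ and $\beta-1$, so both vanish. Thus $\kappa$ is invariant under translations in the hyperplane $p(x)^\perp$. Since $\kappa$ is not constant, this hyperplane is the same for all $x$. Call it $V_0$.

Write $z=z_1e+z_0$ with $z_0\in V_0$, and let $\psi_1\in\WW$ be the corresponding coefficient of $e$ in $\psi$. Since $M$ is symmetric, Lemma~\ref{lem:osband}(b) gives
\begin{equation}\label{eq:first}
\partial_eS(x,g)=-(p(x)\cdot e)\,\ip{\psi_1}{g(\cdot+x)},\qquad x\in N.
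\end{equation}

\textit{Step 2: the identification function of a quantile.} The generalized function $\kappa$ depends only on $z_1$, is homogeneous, and vanishes on an interval. It therefore vanishes on a half-line, which we take to be $z_1>0$ after replacing $e$ by $-e$ if necessary. Let $\Psi(z_1)$ be its primitive that vanishes there. Then $\Psi(r\,\cdot)=r^\beta\Psi$. Since $\partial_e\psi_1=\kappa$,
\[
\psi_1=\Psi(z_1)+\chi(z_0)
\]
for some generalized function $\chi$ on $V_0$.

Choose $t>0$ with $te\in N$. Integrate (\ref{eq:first}) along the segment from $0$ to $te$, for $g$ supported in $\{y_1>t\}$. This gives
\[
S(0,y)-S(te,y)=K\chi(y_0)\quad\text{on }\{y_1>t\},
\]
where $K=\int_0^tp(se)\cdot e\,\dd s>0$. So $\chi$ is a continuous function, and letting $y\to te$ gives $\chi(0)=S(0,te)/K>0$.

Now $\psi_1(2\,\cdot)-2^\beta\psi_1=\chi(2\,\cdot)-2^\beta\chi$ is a continuous member of $\WW$. It vanishes at $0$ by Lemma~\ref{lem:osband}(d), so $\beta=0$. Thus $\Psi$ is homogeneous of degree zero and is constant on $z_1<0$. A nonzero generalized function supported at the origin is a combination of $\delta_0$ and its derivatives, so it cannot have degree zero. Hence $\Psi=-\gamma\one\{z_1\le0\}$ for a constant $\gamma$.

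Letting $r\to0$ in $\psi_1(r\,\cdot)$ shows that $\chi(0)-\gamma\one\{z_1\le0\}$ belongs to $\WW$. It takes both signs by Lemma~\ref{lem:osband}(d), so $\gamma>\chi(0)$. With $\alpha=\chi(0)/\gamma\in(0,1)$,
\begin{equation}\label{eq:ident}
\alpha-\one\{z_1\le0\}\in\WW .
\end{equation}

\textit{Step 3: factorization.} By (\ref{eq:ident}) and (R2), if $G$ has a density that is a test function and $x\in U(G)$, then $G$ gives the fraction $\alpha$ of its mass to $\{y_1\le x_1\}$. For general $F$ and $x$ in $U(F)$, apply this to mollifications of $F+\eps\delta_x$. Their forecasts tend to $x$ by Lemma~\ref{lem:basic}. The portmanteau theorem, followed by $\eps\to0$, gives $x_1\in q_\alpha(F_1)$.

In particular, measures supported in $V_0$ have their forecasts in $V_0$. So the restriction $U_0$ of $U$ to these measures is regular. Lemma~\ref{lem:moves}(a) now gives $U(F)\subseteq q_\alpha(F_1)\times U_0(F_0)$. Conversely, let $x$ belong to this product. For $F+\eps\delta_x$ both factors are singletons, so $U(F+\eps\delta_x)=\{x\}$. Letting $\eps\to0$ gives $x\in U(F)$.
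\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). The set of minimizers of the expected local score depends only on the distribution of $v(Y)$, and its image under $v$ is $v(U(F))$. This gives (b).

Assume (c). The score (\ref{eq:score}) is well defined by (\ref{eq:vform}). A continuous nondecreasing function $h_i$ maps the lower and upper $\alpha_i$-quantiles of $Y_i$ to those of $h_i(Y_i)$. So the set of $\alpha_i$-quantiles of $h_i(Y_i)$ is $h_i(q_{\alpha_i}(F_i))$. Minimizing term by term, we see that $x$ minimizes the expected score exactly when $v(x)\in v(U(F))$. This gives (a) and the final assertion.

Assume (b), and write $y\sim y'$ if $v(y)=v(y')$. This relation is a congruence. Let $A$ be a nonempty open set of retained outcomes. Choose a factorization (\ref{eq:Uform}) with $m$ as large as possible, noting that $m=0$ is always available. Let $V_0=\RRR^{d-m}$, and fix $c_*$ in $(0,1)$ smaller than every $\alpha_i$ and every $1-\alpha_i$.

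\textit{Step 1: $y\sim y'$ implies $y_0=y_0'$.} Let $\sim_0$ be the equivalence relation on $V_0$ generated by the pairs $(y_0,y_0')$ with $y\sim y'$. It is a congruence for $U_0$, as one sees by regarding a measure on $V_0$ as a measure on $V$ and using (\ref{eq:Uform}).

We show that $\{a_0\}$ is a class of $\sim_0$ for each $a$ in $A$. Suppose that $y\sim y'$ and $y_0=a_0$. Put $a'=(a_1,\ldots,a_m,y_0')$ and take an integer $n>1/c_*$. We claim that
\[
a_0\in U_0\big((n-j)\delta_{a_0}+j\delta_{y_0'}\big),\qquad 0\le j\le n.
\]
This is clear for $j=0$. Suppose that it holds for some $j<n$, and put $F=(n-1-j)\delta_a+j\delta_{a'}$. Then $a\in U(F+\delta_y)$ by (\ref{eq:Uform}), since in each quantile coordinate all but a fraction at most $1/n$ of the mass is at $a_i$. As $a$ is retained, $a\in U(F+\delta_{y'})$, which gives the claim for $j+1$. The case $j=n$ yields $y_0'=a_0$.

The points $a_0$ fill an open subset of $V_0$. If $\sim_0$ related two distinct points, Lemmas~\ref{lem:line} and~\ref{lem:split} would split a quantile off $U_0$, contrary to the choice of $m$.

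\textit{Step 2: the coordinates are censored separately.} Let $D$ be the set of $z$ in $V_0$ such that $0\in U_0(G+c\delta_z)$ for some measure $G$ and some $c>0$. It contains $0$ and is invariant under dilations. It is also dense. Indeed, if $u_c\in U_0(\delta_0+c\delta_z)$ then $z-u_c\in D$, and $u_c\to0$ as $c\to0$. So the finite sums of members of $D$ form a dense convex set, which must be all of $V_0$.

Suppose that $y\sim y'$ and that $y_i\le s<t\le y_i'$ for some $i\geq1$. For $x$ in $V$, let $x^s$ and $x^t$ be obtained by setting the $i$th coordinate to $s$ and to $t$. We claim that $x^s\sim x^t$.

First let $y_0-x_0\in D$. After adding a large atom at $x_0$ and normalizing, we have $U_0(G+c\delta_{y_0})=\{x_0\}$ for some $0<c<c_*$ and some $G$ of mass $1-c$. Let $F$ be a measure of mass $1-c$ whose marginals are
\[
F_0=G,\qquad F_i=(\alpha_i-c/2)\,\delta_s+(1-\alpha_i-c/2)\,\delta_t,\qquad F_j=(1-c)\,\delta_{x_j}\quad(j\ne0,i).
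\]
By (\ref{eq:Uform}) and Step 1, $U(F+c\delta_y)=\{x^s\}$ and $U(F+c\delta_{y'})=\{x^t\}$. Hence $x^s\sim x^t$. Repeating the argument finitely many times, each time with the new pair in place of $(y,y')$, proves the claim for every $x$.

Write $s\sim_it$ if $x^s\sim x^t$ for all $x$. The claim shows that the classes of $\sim_i$ are intervals. With Step 1, it also shows that $y\sim y'$ if and only if $y_0=y_0'$ and $y_i\sim_iy_i'$ for all $i$.

\textit{Step 3: the intervals are closed.} Suppose that a class of $\sim_i$ contains $(b,t]$ but not $b$. Consider two distributions on the $i$th axis, each with mass $\alpha_i$ at $b$. The first has its remaining mass at $t$, and the second spreads it uniformly over $(b,t)$. They give the same distribution of $v(Y)$. Their quantile sets are $[b,t]$ and $\{b\}$, which have different images under $v$, contrary to (b). Right endpoints are treated in the same way.

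The ordered set of classes of $\sim_i$ is therefore either a single point or a dense, Dedekind complete order with a countable dense subset. By Cantor's characterization of the real line, it is order isomorphic to an interval. The induced map $h_i$ from $\RRR$ onto this interval is nondecreasing and surjective, hence continuous. This proves (\ref{eq:vform}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $v$ is lossy, $m\ge1$ in Theorem~\ref{thm:main}(c). This gives (i).

For (ii), the level sets of (\ref{eq:right}) include a ray parallel to each original axis. By (\ref{eq:vform}), a level set that is a ray is parallel to one of the $m$ quantile axes. So $m=d$ and the two sets of axes coincide. Reversing an axis only replaces $\alpha_i$ by $1-\alpha_i$.

For (iii), (\ref{eq:Uform}) implies that $\alpha_1-\one\{z_1\le0\}\in\WW$. Rotation equivariance would put all rotations of this function in $\WW$. Those that jump across distinct hyperplanes are linearly independent, whereas $\dim\WW=d$.

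For (iv), the retained set is $A_1\times\cdots\times A_m\times\RRR^{d-m}$, where $A_i$ is the set retained by $h_i$. If it is bounded and convex, then $m=d$ and each $A_i$ is an interval. Since some $A_i$ is not $\RRR$, its complement contains a hyperplane.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derived}]
Let $C$ be a nonempty level set. By (R2) we may translate $v$ so that $0\in C$. Let $\WW_x=\{\omega(\cdot-x):\omega\in\WW\}$ and $\WW_C=\bigcap_{x\in C}\WW_x$. Then $\WW_C$ is the annihilator of the set $\Gamma_C$ of nonzero test functions $g\ge0$ for which $U(g)$ meets $C$. If the vectors $\ip{\psi}{g}$ with $g\in\Gamma_C$ span a space of dimension $j$, then $\dim\WW_C=d-j$ by Lemma~\ref{lem:osband}(c).

Choose $g_1,\ldots,g_j$ in $\Gamma_C$ for which these vectors are independent. The first assertion of Lemma~\ref{lem:basic}(a), applied to the elicitable functional $v\circ U$, gives $U(f+\sum_ia_ig_i)\subseteq C$ for all $a_i\ge0$. By Lemma~\ref{lem:osband}(a), $C$ therefore contains a smooth $j$-dimensional manifold. Fix a point $x$ on it, with tangent space $E$.

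For $\omega$ in $\WW_C$ and $g$ in $\Gamma$, the function $x'\mapsto\ip{\omega}{g(\cdot-x')}$ vanishes on the manifold. Differentiating at $x$ gives
\[
\WW_C\subseteq\WW':=\{\omega\in\WW_x:\partial_w\omega\in\WW_x\text{ for all }w\in E\}.
\]
If $\omega=\lambda\cdot\psi(\cdot-x)$ belongs to $\WW'$ and $w\in E$, then $\lambda\cdot w=\ip{\partial_w\omega}{f_x}=0$. Comparing dimensions,
\[
\WW_C=\WW'=\{\lambda\cdot\psi(\cdot-x):\lambda\perp E\}.
\]

By its definition, $\WW'$ is invariant under dilations about $x$. So for $x'$ in $C$, the inclusion $\WW_C\subseteq\WW_{x'}$ implies $\WW_C\subseteq\WW_{x+r(x'-x)}$ for all $r>0$. Thus $\lambda\cdot\ip{\psi}{f_{r(x'-x)}}=0$ whenever $\lambda\perp E$. Differentiating at $r=0$ gives $\lambda\cdot(x'-x)=0$. Hence $C\subseteq x+E$. As $C$ contains a manifold of dimension $\dim E$, part (a) follows.

For (b), assume that $v$ is not constant. For all but countably many $t$ in the interior of its range, the level set $\{v=t\}$ has empty interior and so lies in a hyperplane by (a). It separates $V$, so it is the whole hyperplane, and $\{v<t\}$ and $\{v>t\}$ are its two sides. These hyperplanes are disjoint, hence parallel to the kernel of a single linear functional $\ell$. Any two points with different values of $v$ are separated by one of them, so $v=h\circ\ell$ with $h$ continuous. A continuous function that is not monotone takes every value in some interval at least twice. So $h$ is monotone, and we change the sign of $\ell$ if necessary.
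\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Suppose that $v_A(U(F))$ is determined by the distribution of $v_A(Y)$. Write $\bar y=(y,\ldots,y)$, and let $S$ be a continuous strictly consistent score with $S(\bar y,y)=0$. Lemma~\ref{lem:basic}(b) holds for finitely supported measures by assumptions (ii) and (iii). Fix $b,b'\notin A$ and put $\phi(x)=S(x,b)-S(x,b')$. We show that $a\mapsto\phi(\bar a)$ is locally constant on the interior of $A$.

Let $a$ be an interior point. For $0\le t\le1$ put
\[
F_t=(1-t)\delta_a+t\delta_{a'}+\eps\delta_b,
\]
and define $F_t'$ in the same way with $b'$ in place of $b$. If $a'$ is near $a$ and $\eps$ is small, then $U(F_t)\subseteq A^k$ for all $t$. Choose $x_t$ in $U(F_t)$. Since $F_t$ and $F_t'$ have the same image under $v_A$, we also have $x_t\in U(F_t')$.

Put $\rho(x)=S(x,a')-S(x,a)$. Add the inequalities that express the optimality of $x_s$ at $F_s$ and of $x_t$ at $F_t'$, and do the same for $F_s'$ and $F_t$. The two results give
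\[
\eps\,|\phi(x_t)-\phi(x_s)|\le(t-s)\big(\rho(x_s)-\rho(x_t)\big).
\]
Summing over the grid $0,1/n,\ldots,1$ gives $\eps|\phi(x_1)-\phi(x_0)|\le(\rho(x_0)-\rho(x_1))/n$. So $\phi(x_0)=\phi(x_1)$. As $\eps\to0$ we have $x_0\to\bar a$ and $x_1\to\bar a'$, which proves local constancy.

Let $A_0$ be a component of the interior of $A$. By continuity, $S(\bar a,b)-S(\bar a,b')$ is constant for $a$ in the closure of $A_0$, whenever $b$ and $b'$ lie in the closure of $V\setminus A$. If $b$ and $b'$ were distinct boundary points of $A_0$, this function would be negative at $a=b$ and positive at $a=b'$. So $A_0$ has at most one boundary point. Since $d\ge2$, the complement of a point is connected, and $A_0$ omits at most one point of $V$. This contradicts the assumption on $A$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allen et al.(2023)]{allen2023}
Allen, S., Ginsbourger, D. and Ziegel, J. (2023). Evaluating forecasts for high-impact events using transformed kernel scores. \textit{SIAM/ASA Journal on Uncertainty Quantification}, 11, 906--940.

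\bibitem[Chambers(2009)]{chambers2009}
Chambers, C. P. (2009). An axiomatization of quantiles on the domain of distribution functions. \textit{Mathematical Finance}, 19, 335--342.

\bibitem[de Punder et al.(2025)]{depunder2025}
de Punder, R. F. A., Diks, C. G. H., Laeven, R. J. A. and van Dijk, D. J. C. (2025). Localizing strictly proper scoring rules. Working paper, University of Amsterdam.

\bibitem[Fadina et al.(2023)]{fadina2023}
Fadina, T., Liu, P. and Wang, R. (2023). One axiom to rule them all: A minimalist axiomatization of quantiles. \textit{SIAM Journal on Financial Mathematics}, 14, 644--662.

\bibitem[Fissler et al.(2021)]{fissler2021}
Fissler, T., Frongillo, R., Hlavinov\'a, J. and Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. \textit{Electronic Journal of Statistics}, 15, 1034--1084.

\bibitem[Fissler et al.(2024)]{fissler2024}
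Fissler, T., Liu, F., Wang, R. and Wei, L. (2024). Elicitability and identifiability of tail risk measures. arXiv:2404.14136.

\bibitem[Fissler and Ziegel(2016)]{fissler2016}
Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. \textit{Annals of Statistics}, 44, 1680--1707.

\bibitem[Fissler and Ziegel(2019)]{fissler2019}
Fissler, T. and Ziegel, J. F. (2019). Order-sensitivity and equivariance of scoring functions. \textit{Electronic Journal of Statistics}, 13, 1166--1211.

\bibitem[Gneiting(2011)]{gneiting2011}
Gneiting, T. (2011). Making and evaluating point forecasts. \textit{Journal of the American Statistical Association}, 106, 746--762.

\bibitem[Hampel(1974)]{hampel1974}
Hampel, F. R. (1974). The influence curve and its role in robust estimation. \textit{Journal of the American Statistical Association}, 69, 383--393.

\bibitem[Holzmann and Klar(2017)]{holzmann2017}
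Holzmann, H. and Klar, B. (2017). Focusing on regions of interest in forecast evaluation. \textit{Annals of Applied Statistics}, 11, 2404--2431.

\bibitem[Jonkers et al.(2026)]{jonkers2026}
Jonkers, J., Van Wallendael, G., Duchateau, L. and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.

\bibitem[Liu and Wang(2021)]{liu2021}
Liu, F. and Wang, R. (2021). A theory for measures of tail risk. \textit{Mathematics of Operations Research}, 46, 1109--1128.

\bibitem[Osband(1985)]{osband1985}
Osband, K. H. (1985). \textit{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.

\bibitem[Taggart(2022)]{taggart2022}
Taggart, R. (2022). Evaluation of point forecasts for extreme events using consistent scoring functions. \textit{Quarterly Journal of the Royal Meteorological Society}, 148, 306--320.

\bibitem[Taggart et al.(2026)]{taggart2026}
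Taggart, R. J., Loveday, N. and Louis, S. (2026). Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835.

\end{thebibliography}

\end{document}
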